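# On the Price of a Ghost Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson and Philips (2004) showed that a sample-dependent class of functions generalizes if it can be replaced by a symmetric function of a double sample that has small coordinate projections. We determine the sharp form of this principle. Suppose that, given the sample, a function of variance at most $v$ belongs to a symmetric class with normalized Rademacher average at most $r$, and that this happens with probability at least $\Phi(z)$ over the ghost sample. We prove that for $z\le u$, with confidence $1-e^{-u^2/2}$, the generalization error of every such function is at most
$$2r+\Big(\sqrt{2(u^2+z^2)}-z\Big)\sqrt{v/n},$$
up to lower order terms. Both terms are attained simultaneously. The case $z=u$ extends Talagrand's inequality, with its optimal Gaussian constant, to random subclasses. The case $z<0$ shows that the projections need only be small for an exponentially small fraction of the ghost samples.

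**Keywords:** generalization bounds, random subclasses, symmetrization, coordinate projections, Talagrand's inequality

## 1. Introduction

A learning algorithm usually reaches only a small part of its hypothesis class, and this part depends on the training sample. It is therefore natural to look for generalization bounds that are uniform over a *random subclass*. Such bounds appear in the luckiness frameworks (Shawe-Taylor et al., 1998; Herbrich and Williamson, 2002) and in the work of Gat (2001) and Cannon et al. (2002). Mendelson and Philips (2004) traced all of them to one symmetrization theorem. The purpose of this article is to find how much must be paid for the randomness of the class, and when nothing has to be paid.

Let $F$ be a class of functions from a probability space $(\Omega,\mu)$ to $[-1,1]$. Let $\sigma=(X_1,\dots,X_n)$ be an independent sample from $\mu$, with empirical measure $\mu_n$. For a *fixed* class, the benchmark is the inequality of Talagrand (1996) in the form due to Bousquet (2002). If all variances are at most $v$ and the expected Rademacher average is at most $nr$, then for $0<\eta\le1$, with probability at least $1-e^{-u^2/2}$,
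$$\sup_{f\in F}\big(\mathbb E_\mu f-\mathbb E_{\mu_n}f\big)\le(2+\eta)r+u\sqrt{\frac vn}+\frac{Cu^2}{\eta n}.\tag{1.1}$$
The central limit theorem shows that the middle term is optimal. The proof of (1.1) does not apply to a random subclass $F_n(\sigma)\subset F$, since changing one sample point may change the whole class.

Mendelson and Philips introduce a ghost sample $\tau=(Y_1,\dots,Y_n)$ and a class $G(\sigma,\tau)$ that is invariant under permutations of the double sample. They assume that for all $t>0$,
$$Pr\Big\{\exists f\in F_n(\sigma):\Big|\sum_{i}\big(f(X_i)-f(Y_i)\big)\Big|\ge t\Big\}\le Pr\Big\{\exists f\in G(\sigma,\tau):\Big|\sum_{i}\big(f(X_i)-f(Y_i)\big)\Big|\ge t\Big\}+\delta.\tag{1.2}$$
In each of their applications, (1.2) holds because $F_n(\sigma)\subset G(\sigma,\tau)$ with probability at least $1-\delta$. Suppose also that the projection of $G(\sigma,\tau)$ onto $\sigma$ has Rademacher average at most $nr$ with probability at least $1-\delta$. Their Theorem 2.1 and Corollary 2.5 then bound the deviation by $\max\{8r,8u/\sqrt n\}$, with a failure probability of order $e^{-u^2/2}+\delta$.

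The closest later results assume that the inclusion and the smallness hold almost surely. In our normalization, the leading confidence term in Theorem 1 of Foster et al. (2019) is $6u/\sqrt n$ for a ghost sample of size $n$. For a single algorithm, Sachs et al. (2023) obtain leading terms $4r+4u/\sqrt n$, and they need symmetry only under the swaps $X_i\leftrightarrow Y_i$. Related approaches use symmetric priors or information quantities (Audibert and Bousquet, 2007; Steinke and Zakynthinou, 2020; Dupuis et al., 2024; Li and Xu, 2026).

Comparing the sample with a typical ghost sample doubles the variance. The traditional remedy is a much longer ghost sample (Devroye, 1982; Catoni, 2007; Leboeuf et al., 2021). For random subclasses this changes the hypothesis, because one must then control a larger symmetric class.

We keep the double sample and give weight to *atypical* ghost samples, which deviate in the direction opposite to the sample. Theorem 2.1 shows that (1.1) holds for random subclasses once the coefficient $u$ is replaced, up to an additive constant, by
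$$\psi(u,z):=\sqrt{2(u^2+z^2)}-z,\qquad z\le u,$$
and $u^2$ in the last term by $u^2+z^2$. Here $\Phi$ is the standard normal distribution function, and $\Phi(z)$ is the conditional probability that the ghost sample provides both inclusion and smallness. There are three regimes.

- Since $\psi(u,u)=u$, the random class can have the same Gaussian term as a single function. This covers the almost sure setting above.
- As $z$ decreases to $0$, the coefficient grows to $\sqrt2\,u$. In terms of $\delta$, the loss disappears when $\delta$ is at most the *square* of the desired failure probability, and this exponent is optimal.
- For $z<0$, the bound remains useful although inclusion and smallness may fail for nearly all ghost samples.

To our knowledge, neither this trade-off nor its endpoint $z=u$ was known for random subclasses. Our optimality claims concern the leading terms in the Gaussian range. We do not optimize the term of order $1/n$.

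Section 2 contains the main theorem and its proof. In Section 3 we give applications and the matching lower bound. We also show that under (1.2) alone the optimal coefficient is $\sqrt2\,u$, so an additional hypothesis such as inclusion is needed to go further.

We close with notation. For a class $H$, let $H/\sigma=\{(f(X_1),\dots,f(X_n)):f\in H\}$. For $W\subset\mathbb R^n$, put
$$R(W)=\mathbb E_\varepsilon\sup_{w\in W}\sum_{i=1}^n\varepsilon_iw_i,\qquad R(\emptyset)=0,$$
where the $\varepsilon_i$ are independent random signs. Omitting the absolute value only strengthens our upper bounds. We use the elementary estimates
$$\Phi(-|z|)\le\tfrac12e^{-z^2/2},\qquad\Phi(z)\ge\Phi(z)-\Phi(z-1)\ge e^{-(|z|+2)^2/2},\qquad z\in\mathbb R.\tag{1.3}$$
All suprema and events are assumed measurable. The letters $c,C$ denote positive absolute constants, not necessarily the same at each occurrence.

## 2. Symmetrization

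A map $(\sigma,\tau)\mapsto G(\sigma,\tau)\subset F$ will be called *symmetric* if it is unchanged by each swap $X_i\leftrightarrow Y_i$. It may depend on $\mu$. Write
$$R_\sigma=R\big(G(\sigma,\tau)/\sigma\big),\qquad R_\tau=R\big(G(\sigma,\tau)/\tau\big).$$
The usual link between $G$ and a random subclass is the following.

**Assumption 2.1** *With probability at least $1-\delta$ over $(\sigma,\tau)$, we have $F_n(\sigma)\subset G(\sigma,\tau)$ and $R_\sigma\le nr$.*

Our main theorem asks for less. It treats one function at a time, through the quantity
$$\pi_r(f,\sigma):=Pr_Y\big\{f\in G(\sigma,\tau)\ \text{and}\ R_\sigma\le nr\big\}.$$

**Theorem 2.1** *Let $G$ be symmetric, and fix $u\ge1$, $z\le u$, $v>0$ and $0<\eta\le1$. With probability at least $1-e^{-u^2/2}$ over $\sigma$, the following holds. For every $f\in F$ and $r\ge0$ such that $\mathrm{var}(f)\le v$ and $\pi_r(f,\sigma)\ge\Phi(z)$,*
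$$\big|\mathbb E_\mu f-\mathbb E_{\mu_n}f\big|\le(2+\eta)r+\big(\psi(u,z)+C\big)\sqrt{\frac vn}+\frac{C(u^2+z^2)}{\eta n}.\tag{2.1}$$

Both $f$ and $r$ may be chosen after seeing the sample.

The proof has three ingredients. We first symmetrize a product instead of a sum. For a single function, this product has mean exactly one, and integrating it over the ghost sample tilts the law of that sample. We then bound from below the tilted probability of the favorable ghost samples. Finally, we compare $R_\tau$ with $R_\sigma$.

The left side of the first lemma is the logarithm of a Shtarkov sum (Shtarkov, 1987). Grünwald and Mehta (2019) relate such sums to Rademacher averages, and Vitale (1996) gives a Gaussian analogue. We need a version whose constant tends to one.

**Lemma 2.2 (Products and Sums)** *If $0\le b<1$ and $W\subset[-b,b]^n$ is nonempty, then*
$$\log\mathbb E_\varepsilon\sup_{w\in W}\prod_{i=1}^n(1+\varepsilon_iw_i)\le\frac{R(W)}{1-b}.$$

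**Proof.** Put $K=1/(1-b)$. We first show that for a single sign $\varepsilon$, a bounded function $a$ on $W$, and $x:W\to[-b,b]$,
$$\log\mathbb E\sup_w e^{a(w)}\big(1+\varepsilon x(w)\big)\le\mathbb E\sup_w\big(a(w)+K\varepsilon x(w)\big).\tag{2.2}$$
Add a constant to $a$ so that the right side is zero. The values $(a,x)$ and $(a',x')$ at any two points of $W$ then satisfy $a+a'+K(x-x')\le0$. Taking the two points equal shows that $a,a'\le0$. It suffices to prove
$$e^a(1+x)+e^{a'}(1-x')\le2.$$
This is clear if $x\le x'$. Otherwise put $d=K(x-x')$. The left side is increasing and convex in $(a,a')$, so it is enough to check the points $(0,-d)$ and $(-d,0)$. The required inequalities are
$$e^{-d}(1-x')\le1-x,\qquad e^{-d}(1+x)\le1+x'.$$
They hold because $\log(1\pm x)$ is $K$-Lipschitz on $[-b,b]$. This proves (2.2).

We now show by induction on $m$ that for every bounded $a$,
$$\log\mathbb E\sup_w e^{a(w)}\prod_{i\le m}(1+\varepsilon_iw_i)\le\mathbb E\sup_w\Big(a(w)+K\sum_{i\le m}\varepsilon_iw_i\Big).$$
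The case $m=0$ is trivial. For the inductive step, set
$$Z=\sup_w\Big(a(w)+\log(1+\varepsilon_mw_m)+K\sum_{i<m}\varepsilon_iw_i\Big).$$
By the induction hypothesis and the convexity of $Z\mapsto\log\mathbb E_{\varepsilon_m}e^Z$, the left side is at most
$$\log\mathbb E_{\varepsilon_m}\exp\big(\mathbb E_{\varepsilon_{<m}}Z\big)\le\mathbb E_{\varepsilon_{<m}}\log\mathbb E_{\varepsilon_m}e^Z.$$
Applying (2.2) with $\varepsilon_{<m}$ fixed completes the induction. Take $m=n$ and $a=0$. ∎

For $\lambda>0$, define
$$h_f=e^{-\lambda(1+f)},\qquad k_f(x,y)=1+h_f(x)-h_f(y),\qquad\kappa=\lambda e^{2\lambda}.$$
Then $e^{-2\lambda}\le h_f\le1$ and $k_f\ge e^{-2\lambda}$. Factors of this form are used in two-sample testing by betting (Shekhar and Ramdas, 2024). Nguyen-Cung and Nguyen (2026) use Rademacher products with sample-dependent coefficients to study stable algorithms.

**Proposition 2.3 (Multiplicative Symmetrization)** *If $G$ is symmetric, then, with an empty supremum read as zero,*
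$$\mathbb E_{X\times Y}\Big[e^{-\kappa(R_\sigma+R_\tau)}\sup_{f\in G(\sigma,\tau)}\prod_{i=1}^nk_f(X_i,Y_i)\Big]\le1.$$

**Proof.** Denote the supremum by $\Pi$, and let
$$W=\Big\{\big(h_f(X_i)-h_f(Y_i)\big)_{i=1}^n:f\in G(\sigma,\tau)\Big\}.$$
Swapping the pairs with $\varepsilon_i=-1$ turns $\Pi$ into $\sup_{w\in W}\prod_i(1+\varepsilon_iw_i)$. Let $\bar\Pi$ be the average of this expression over $\varepsilon$. Swaps preserve both $\bar\Pi$ and the law of the double sample. Hence $\mathbb E(\Pi/\bar\Pi)\le1$, where $0/0=0$.

The contraction principle states that applying an $L$-Lipschitz function to each coordinate multiplies $R$ by at most $L$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Thus $R(W)\le\lambda(R_\sigma+R_\tau)$. Lemma 2.2 with $b=1-e^{-2\lambda}$ gives $\bar\Pi\le e^{\kappa(R_\sigma+R_\tau)}$, and the claim follows. ∎

A Gaussian shift of length $S$ takes an event of probability $\Phi(z)$ to one of probability at least $\Phi(z-S)$. The next lemma is an approximate version for exponential tilts. The use of an intermediate tilt goes back to Shannon, Gallager, and Berlekamp (1967).

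**Lemma 2.4 (Tilting the Ghost Sample)** *Let $L$ be a bounded random variable, and let $Q_\alpha$ be the probability measure whose density with respect to $Q_0$ is proportional to $e^{\alpha L}$. Suppose that $S\ge2$ and $\mathrm{var}_{Q_\alpha}(L)\le S^2$ for $|\alpha|\le4$. If $-2S\le z\le S$ and $Q_0(E)\ge\Phi(z)$, then*
$$Q_1(E)\ge e^{-(S-z+4)^2/2}.$$

**Proof.** For an event $A$ of positive probability, put $H_A(\alpha)=-\log Q_\alpha(A)\ge0$. On $[-4,4]$,
$$H_A''(\alpha)=\mathrm{var}_{Q_\alpha}(L)-\mathrm{var}_{Q_\alpha}(L\mid A)\le S^2.$$
Suppose that $\alpha\in[0,1]$ and $H_A(\alpha)\le x^2/2$, where $0<x\le3S$. Taylor's formula gives
$$0\le H_A(\alpha\pm x/S)\le x^2\pm H_A'(\alpha)x/S,$$
so $|H_A'(\alpha)|\le Sx$. A second application of Taylor's formula yields
$$H_A(\alpha')\le\tfrac12\big(x+S|\alpha'-\alpha|\big)^2,\qquad\alpha'\in[0,1].\tag{2.3}$$

If $z\le0$, then (1.3) allows us to use (2.3) with $A=E$, $\alpha=0$ and $x=2-z$. This proves the claim.

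Let $z>0$. We may assume that $Q_1(E)<1/2$. By continuity, $Q_\theta(E)=1/2$ for some $\theta\in[0,1]$. Apply (2.3) at $\alpha=\theta$ with $x=2$, first to $E^c$. Together with (1.3), this gives
$$z^2/2\le H_{E^c}(0)\le\tfrac12(2+\theta S)^2,$$
so $\theta S\ge z-2$. Applying it to $E$ gives $H_E(1)\le\frac12(2+(1-\theta)S)^2\le\frac12(S-z+4)^2$. ∎

The last ingredient is the self-bounding property of Rademacher averages, observed by Boucheron, Lugosi, and Massart (2003).

**Lemma 2.5 (Comparison of the Two Projections)** *If $G$ is symmetric, $0<\gamma\le1/2$ and $y>0$, then*
$$Pr_{X\times Y}\big\{R_\tau>(1+4\gamma)R_\sigma+4y/\gamma\big\}\le e^{-y}.$$

**Proof.** We use the following theorem (Boucheron, Lugosi, and Massart, 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then
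$$\log\mathbb Ee^{\beta Z}\le(e^\beta-1)\mathbb EZ\qquad\text{for all }\beta\in\mathbb R.$$

Fix the double sample and swap each pair independently with probability $1/2$. The class $G$ stays fixed. Let $Z=R_\sigma$, and let $Z_i$ be the same average with the $i$-th coordinate deleted. Jensen's inequality and boundedness give $0\le Z-Z_i\le1$. Subadditivity of the supremum gives $\sum_iZ_i\ge(n-1)Z$. So the theorem applies to $R_\sigma$, and also to $R_\tau$, which has the same law.

Put $\beta=\log(1+\gamma)$ and $\beta'=-\log(1-\gamma)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\big((\beta R_\tau-\beta'R_\sigma)/2\big)\le\exp\big((\gamma-\gamma)\mathbb EZ/2\big)=1.$$
Now apply Markov's inequality, using $\beta\ge\gamma/2$ and $\beta'/\beta\le(1+\gamma)/(1-\gamma)\le1+4\gamma$. ∎

**Proof of Theorem 2.1.** It suffices to bound $\Delta=\mathbb E_\mu f-\mathbb E_{\mu_n}f$ for $u\ge3$, with failure probability $2e^{-u^2/2}$. Indeed, we may then apply that result to $G$ and $-G$ with $u+2$ in place of $u$. Since $\psi$ is Lipschitz, this affects only $C$.

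Set
$$s=\sqrt{(u^2+z^2)/2},\qquad\lambda=s/\sqrt{nv}.$$
Then $s\ge2$, $-\sqrt2s\le z\le s$ and $\psi(u,z)=2s-z$. We may assume that $\lambda\le\eta/100$. Otherwise we increase $v$ to $(100s/\eta)^2/n$, after which the middle term of (2.1) is absorbed by the last one.

We first specify the good samples. Let $T(\sigma)$ be the expectation in Proposition 2.3 taken over $Y$ only. Put $y=u^2/2+(|z|+2)^2/2\le Cs^2$, and let
$$N=\big\{R_\tau>(1+\eta/2)R_\sigma+32y/\eta\big\}.$$
By Proposition 2.3, Lemma 2.5, (1.3) and Markov's inequality, with probability at least $1-2e^{-u^2/2}$,
$$T(\sigma)\le e^{u^2/2}\qquad\text{and}\qquad Pr_Y(N)\le\Phi(z)-\Phi(z-1).$$

Fix such a sample, and any $f$ and $r$ as in the theorem. Let $E$ be the set of ghost samples for which $f\in G(\sigma,\tau)$, $R_\sigma\le nr$, and $N$ does not occur. Then $Pr_Y(E)\ge\Phi(z-1)$, and on $E$,
$$R_\sigma+R_\tau\le nr',\qquad r':=(2+\eta/2)r+\frac{32y}{\eta n}.$$
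Let $L(\tau)=\sum_i\log k_f(X_i,Y_i)$, and let $Q_\alpha$ be the corresponding tilts of $Q_0=\mu^n$. Then
$$e^{u^2/2}\ge T(\sigma)\ge e^{-\kappa nr'}\,\mathbb E_Y\big(e^L\mathbf 1_E\big)=e^{-\kappa nr'}\big(\mathbb E_Ye^L\big)\,Q_1(E).\tag{2.4}$$
We estimate the last two factors in turn.

Put $a=\mathbb E_\mu h_f\in[e^{-2\lambda},1]$. The weighted arithmetic–geometric mean inequality gives
$$\mathbb E_Yk_f(X_i,Y_i)=(1-a)+a\,\frac{h_f(X_i)}a\ge\Big(\frac{h_f(X_i)}a\Big)^a.$$
Moreover, $h_f/a=\exp(\lambda(\mathbb E_\mu f-f)-\Lambda)$, where by Taylor's formula
$$\Lambda=\log\mathbb E_\mu e^{\lambda(\mathbb E_\mu f-f)}\le e^{2\lambda}\lambda^2v/2.$$
Multiplying over $i$, we obtain
$$\log\mathbb E_Ye^L\ge a\big(n\lambda\Delta-e^{2\lambda}s^2/2\big).\tag{2.5}$$

Next, write $L=\sum_i\phi_i(f(Y_i))$, where
$$\phi_i(t)=\log\big(1+h_f(X_i)-e^{-\lambda(1+t)}\big)$$
is $\kappa$-Lipschitz on $[-1,1]$. For $|\alpha|\le4$, the measure $Q_\alpha$ is therefore a product whose factors have densities at most $e^{8\kappa}$ with respect to $\mu$. Hence
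$$\mathrm{var}_{Q_\alpha}(L)\le e^{8\kappa}\sum_i\mathbb E_\mu\big(\phi_i(f)-\phi_i(\mathbb E_\mu f)\big)^2\le e^{8\kappa}\kappa^2nv=:S^2.$$
Here $S=e^{4\kappa+2\lambda}s$, so $s\le S\le(1+C\lambda)s$. Also $-2S\le z-1\le S$. Lemma 2.4 gives
$$-\log Q_1(E)\le\tfrac12(S-z+5)^2\le\tfrac12(s-z)^2+C(s+\lambda s^2).\tag{2.6}$$

Combining (2.4)–(2.6) and using $1/a\le e^{2\lambda}$, we find
$$n\lambda\Delta\le e^{4\lambda}\lambda nr'+\tfrac12\big(s^2+u^2+(s-z)^2\big)+C(s+\lambda s^2).$$
Since $u^2+z^2=2s^2$, the middle term equals $s(2s-z)=s\,\psi(u,z)$. Divide by $n\lambda$ and use $s/(n\lambda)=\sqrt{v/n}$ to get
$$\Delta\le e^{4\lambda}r'+\big(\psi(u,z)+C\big)\sqrt{v/n}+Cs^2/n.$$
Finally, $e^{4\lambda}(2+\eta/2)\le2+\eta$, which completes the proof. ∎

We can now state the sharp form of the random subclass bound under inclusion. For $p\le D\le2p$, put
$$\varphi(p,D)=2\sqrt D-\sqrt{2(D-p)}.$$
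As $D$ goes from $p$ to $2p$, this function decreases strictly from $2\sqrt p$ to $\sqrt{2p}$.

**Corollary 2.6** *Suppose that Assumption 2.1 holds for a symmetric $G$, and that the functions in $F_n(\sigma)$ have variance at most $v$. Let $1\le p\le\log(1/\delta)$, $D=\min\{\log(1/\delta),2p\}$ and $0<\eta\le1$. Then, with probability at least $1-3e^{-p}$,*
$$\sup_{f\in F_n(\sigma)}\big|\mathbb E_\mu f-\mathbb E_{\mu_n}f\big|\le(2+\eta)r+\big(\varphi(p,D)+C\big)\sqrt{\frac vn}+\frac{Cp}{\eta n}.$$

**Proof.** Take $u=\sqrt{2p}$ and $z=\sqrt{2(D-p)}-2$. Then $1-\Phi(z)\ge\frac12e^{p-D}$. This follows from (1.3) if $z\ge0$, and is trivial otherwise.

By Markov's inequality, outside a set of samples of measure $2\delta e^{D-p}\le2e^{-p}$, the event in Assumption 2.1 has conditional probability at least $\Phi(z)$. For these samples, $\pi_r(f,\sigma)\ge\Phi(z)$ for all $f\in F_n(\sigma)$. Apply Theorem 2.1, noting that $\psi(u,z+2)=\varphi(p,D)$ and that $\psi$ is Lipschitz. ∎

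## 3. Examples

We first apply Theorem 2.1 with $z=u$, and then give two applications with $z<0$. The last two subsections concern optimality.

### 3.1 Uniformly Small Projections

Let $F_n$ be any random subclass whose functions have variance at most $v$. Let $G(\sigma,\tau)$ be the union of the classes $F_n(\sigma')$ over the $2^n$ samples $\sigma'$ that take one point from each pair $\{X_i,Y_i\}$. Suppose that $R_\sigma\le nr$ almost surely. For singletons $F_n(\sigma)$, this is the hypothesis of Sachs et al. (2023).

For almost every $\sigma$, we have $\pi_r(f,\sigma)=1$ for all $f\in F_n(\sigma)$. Taking $z=u$ shows that, with probability at least $1-e^{-u^2/2}$,
$$\sup_{f\in F_n(\sigma)}\big|\mathbb E_\mu f-\mathbb E_{\mu_n}f\big|\le(2+\eta)r+(u+C)\sqrt{\frac vn}+\frac{Cu^2}{\eta n}.$$
Thus the leading terms of (1.1) remain valid without any stability assumption on $F_n$.

In the two luckiness frameworks, $\omega$-smallness gives Assumption 2.1 at any prescribed level $\delta$ (Mendelson and Philips, 2004, Sections 3.3 and 3.4). By Corollary 2.6, choosing $\delta=e^{-2p}$ yields the optimal confidence term $\sqrt{2vp/n}$ there as well.

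### 3.2 Fast Error Rates

Theorem 3.2 of Mendelson and Philips (2004) gives tails of order $e^{-cnt}$ for a deterministic class. We extend it to random classes. For a symmetric $G$ and $t>0$, define the symmetric class
$$G^t(\sigma,\tau)=\big\{tf/\mathbb E_\mu f:\ f\in G(\sigma,\tau),\ \mathbb E_\mu f\ge t\big\}.$$

**Corollary 3.1** *Suppose that $\mathbb E_\mu f^2\le B\,\mathbb E_\mu f$ for all $f\in F$, where $B\ge1$, and let $t\ge CB/n$. With probability at least $1-e^{-cnt/B}$, every $f\in F$ for which*
$$Pr_Y\big\{f\in G(\sigma,\tau),\ R(G^t(\sigma,\tau)/\sigma)\le nt/8\big\}\ge e^{-cnt/B}$$
*satisfies $\mathbb E_\mu f\le\max\{t,2\mathbb E_{\mu_n}f\}$.*

**Proof.** If $\mathbb E_\mu f\ge t$, then $g=tf/\mathbb E_\mu f$ is bounded by $1$, has mean $t$, and has variance at most $Bt$. Apply Theorem 2.1 to $G^t$ with $u^2=2cnt/B$, $z=-u$, $v=Bt$ and $\eta=1$. The lower bound on $t$ ensures that $u\ge1$, and (1.3) gives $\Phi(z)\le e^{-cnt/B}$. Thus, for an absolute constant $C'$ and $c$ small enough,
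$$t-\mathbb E_{\mu_n}g\le3t/8+C'(\sqrt c+c)t\le t/2.$$
Rescaling gives $\mathbb E_{\mu_n}f\ge\mathbb E_\mu f/2$. ∎

### 3.3 Shrinking Classes

Let $H$ assign a class to every finite sample, regardless of its order, and suppose that $H(\sigma,\tau)\subset H(\sigma)$. Version spaces have this property. Take $G=H(\sigma,\tau)$. Then $R_\sigma\le n\hat r$, where
$$\hat r=R(H(\sigma)/\sigma)/n$$
is computed from the observed class on the observed sample.

Fix $p\ge1$ and $q\ge0$, and apply Theorem 2.1 with $u=\sqrt{2p}$ and $z=-\sqrt{2q}$. With probability at least $1-e^{-p}$, every $f$ of variance at most $v$ that survives $n$ further observations with probability at least $e^{-q}$ satisfies
$$\big|\mathbb E_\mu f-\mathbb E_{\mu_n}f\big|\le(2+\eta)\hat r+\big(2\sqrt{p+q}+\sqrt{2q}+C\big)\sqrt{\frac vn}+\frac{C(p+q)}{\eta n}.$$
Some survival condition is necessary. For a nonatomic $\mu$, the indicators of the finite sets containing $\sigma$ have $\hat r=0$ and deviation $1$.

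### 3.4 Extremal Classes

We now show that the coefficient $2$ and the function $\psi$ are optimal simultaneously. The example consists of independent random functions, as in random coding, each perturbed on the sample.

**Theorem 3.2** *Let $u\ge1$, $z\le u$ and $n\ge n_0(u,z)$. Let $v>0$ and $\rho\ge0$ satisfy $\sqrt v+\rho\le1$, and put*
$$r=\rho+C\sqrt{v\log(2+u+|z|)/n}.$$
*There are a measure $\mu$, a class $F$ of functions of variance $v$, a permutation invariant $G$, and a random subclass $F_n$ with the following properties.*

1. *With probability at least $e^{-(u+C)^2/2}$, some $f\in F_n(\sigma)$ satisfies $\pi_r(f,\sigma)\ge\Phi(z-1)$ and*
$$\mathbb E_\mu f-\mathbb E_{\mu_n}f\ge2\rho+\psi(u,z)\sqrt{v/n}.$$
2. *If $z\ge0$, then Assumption 2.1 holds with $\delta=e^{-(u^2+z^2)/2}$.*

**Proof.** Put $s=\sqrt{(u^2+z^2)/2}$, $a=\psi(u,z)$ and $b=\sqrt2(s-z)\ge0$. Then
$$a^2-b^2=u^2,\qquad a-\sqrt2b=z.$$
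Let $M=\lceil1/\Phi(-b)\rceil$, so that $1\le M\Phi(-b)\le3/2$. Let $\mu$ be uniform on $\Omega=\{-1,1\}^M\times[0,1]$. For $l\le M$ and a finite set $A\subset\Omega$, define
$$f_{l,A}(x)=\sqrt v\,x_l+\rho-2\rho\mathbf 1_A(x).$$
These functions form $F$. They are bounded by $1$ and have mean $\rho$ and variance $v$. Set
$$U_l=-\frac1{\sqrt n}\sum_i(X_i)_l,\qquad V_l=\frac1{\sqrt n}\sum_i(Y_i)_l,\qquad J=\{l:U_l-V_l\ge\sqrt2b\}.$$
The set $J$ is invariant under permutations of the double sample. Identifying samples with their sets of points, define
$$G(\sigma,\tau)=\{f_{l,A}:l\in J,\ A\subset\sigma\cup\tau\},\qquad F_n(\sigma)=\{f_{l,\sigma}:U_l\ge a\}.$$
The deviation of $f_{l,\sigma}$ is $2\rho+U_l\sqrt{v/n}$, so every member of $F_n(\sigma)$ has the required deviation. As $n\to\infty$, the variables $U_l,V_l$ converge in law to independent standard Gaussians, while $M$ stays fixed.

We first bound the projections. The variable $|J|$ is binomial, with mean at most $2$ for large $n$. Let $K=\lceil C_1s^2\rceil$, where $C_1\ge30$ is an absolute constant chosen below. Then
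$$Pr\{|J|\ge K\}\le2^K/K!\le e^{-C_1s^2}.\tag{3.1}$$
If $|J|<K$, the maximal inequality for finitely many subgaussian variables gives
$$R_\sigma\le n\rho+\sqrt{2nv\log(2K)}\le nr.$$
This estimate also holds with an absolute value in the definition of $R$.

On $[0,\infty)$, the function $\Phi(-x)e^{x^2/2}$ is decreasing and comparable to $1/(1+x)$. Since $b\le a\le b+u$,
$$\frac{c}{1+u}e^{-u^2/2}\le M\Phi(-a)\le\frac32e^{-u^2/2}\le1.\tag{3.2}$$
The probability that $F_n(\sigma)$ is nonempty tends to $1-(1-\Phi(-a))^M\ge M\Phi(-a)/2$. For large $n$, it is therefore at least $ce^{-u^2/2}/(1+u)$.

Let $\gamma=\Phi(z)-\Phi(z-1)$. If $U_l\ge a$, then $l\in J$ whenever $V_l\le z$. For large $n$, the latter event has probability at least $\Phi(z)-\gamma/2$. By (3.1) and Markov's inequality,
$$Pr_X\big\{Pr_Y\{|J|\ge K\}>\gamma/2\big\}\le2e^{-C_1s^2}/\gamma.$$
By (1.3), we can choose $C_1$ so that this is at most half the probability that $F_n(\sigma)$ is nonempty. On the remaining samples with $F_n(\sigma)\ne\emptyset$, every member of $F_n(\sigma)$ satisfies $\pi_r(f,\sigma)\ge\Phi(z-1)$. This proves the first assertion.

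Finally, let $z\ge0$. By (3.2) and (1.3),
$$Pr\{F_n(\sigma)\not\subset G(\sigma,\tau)\}\le M\,Pr\{U_1\ge a\}\,Pr\{V_1>z\}\longrightarrow M\Phi(-a)\Phi(-z)\le\tfrac34e^{-s^2}.$$
The probability in (3.1) is at most $e^{-s^2}/8$, so the second assertion holds for large $n$. ∎

Since $\psi$ is Lipschitz, Theorems 2.1 and 3.2 determine the coefficient of $\sqrt{v/n}$ up to an additive $O(\sqrt{\log(2+u+|z|)})$, for $u\ge C$ and large $n$. The coefficient itself is of order $u+|z|$.

The second assertion shows likewise that $\varphi(p,D)$ is optimal to leading order as $p\to\infty$ with $D/p\in[1,2)$ fixed. To see this, take $u^2=2(1-\epsilon)p$ and $z=\sqrt{2D-u^2}$, with $\epsilon>0$ arbitrarily small. For $D=2p$, one fixed function already shows optimality. Hence Assumption 2.1 guarantees the Gaussian constant of a fixed class exactly when $\log(1/\delta)\ge(2-o(1))p$.

### 3.5 Comparison of Tails Without Inclusion

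For completeness, we determine what follows from (1.2) alone. The upper bound uses the argument of Foster et al. (2019), with the concentration estimate of Cortes et al. (2008), keeping track of the constants.

**Proposition 3.3** *Let $G$ be permutation invariant. Suppose that (1.2) holds and that $Pr\{R_\sigma>nr\}\le\delta$. For $p\ge1$, with probability at least $1-4e^{-p}-6\delta$,*
$$\sup_{f\in F_n(\sigma)}\big|\mathbb E_\mu f-\mathbb E_{\mu_n}f\big|\le2r+\frac{2\sqrt p+C}{\sqrt n}.$$
*The coefficient of $\sqrt p$ cannot be reduced, even when $r=\delta=0$.*

**Proof.** The bound is trivial for $p>n$, so let $p\le n$. Fix a double sample with $G\ne\emptyset$, permute it at random, and put
$$Z_\pm=\sup_{f\in G}\ \pm\sum_i\big(f(Y_i)-f(X_i)\big).$$
Exchanging two points between the halves changes $Z_\pm$ by at most $4$. Reveal $X_1,\dots,X_n$ in order, and couple two possible choices of $X_i$ by a transposition. The resulting halves differ with probability at most $n/(2n-i)$. So the $i$-th martingale increment lies in an interval of length $4n/(2n-i)$. The squared lengths sum to at most $8n+16$, and the Hoeffding–Azuma inequality gives
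$$Pr\{Z_\pm\ge\mathbb EZ_\pm+t\}\le e^{-t^2/(4n+8)}.$$

Random swaps show that $\mathbb EZ_\pm\le2\mathbb ER_\sigma$, with expectations over the permutation. The same martingale estimate places $\mathbb ER_\sigma$ within $C\sqrt n$ of any median of $R_\sigma$. Outside a set of double samples of measure $2\delta$, some median is at most $nr$.

It follows that the right side of (1.2) is at most $2e^{-p}+3\delta$ at $t=2nr+(2\sqrt p+C)\sqrt n$. By Chebyshev's inequality, the ghost mean of a function selected from $F_n(\sigma)$ is within $\sqrt{2/n}$ of its expectation with conditional probability at least $1/2$. This proves the upper bound.

For optimality, let $\mu$ be uniform on $\{-1,1\}\times[0,1]$, let $g$ be the first coordinate, and take $G=\{g\}$. Then $R_\sigma=0$. Choose a statistic $\xi(\sigma)\in[0,2]$ with the law of $|n^{-1}\sum_i(g(X_i)-g(Y_i))|$, and put
$$F_n(\sigma)=\{\xi/2-\xi\mathbf 1_\sigma\}.$$
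Then (1.2) is an equality with $\delta=0$. The deviation equals $\xi$, and $\sqrt{n/2}\,\xi$ converges in law to the absolute value of a standard Gaussian. Letting first $n$ and then $p$ tend to infinity shows that the coefficient $2$ is necessary. ∎
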